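# No Adjoint Method for Total Sobol' Sensitivity Indices in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint differentiation gives the derivative-based global sensitivity measures (DGSM) of all $d$ inputs of a model for a few model runs per sample. The standard estimator of the total Sobol' indices needs $d+1$ runs. We prove that, in the worst case, no use of the source code removes this factor. The result covers all randomized algorithms built from exact $+,-,\times,/$ and comparisons. Consider bounded models that cost $M$ operations, with variance bounded below and with bounded fourth moments of the partial derivatives. Estimating all total indices with error $\varepsilon$ costs $\Theta(Md/\varepsilon^2)$, against $O(M/\varepsilon^2)$ for DGSM. The lower bound is proved for $M\ge C2^d$ and $2^{-d/32}\le\varepsilon\le c$. For each $\gamma>0$ there are also models of polynomial size, with polylogarithmic derivatives, for which merely separating negligible from important inputs costs at least $Md^{1-\gamma}$. In finite precision, doing this in time $O(Md^{1/2-\gamma})$ would beat the square-root algorithms for discrete logarithms.

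**Keywords:** Global sensitivity analysis; Sobol' sensitivity indices; Derivative based global measures; Algorithmic differentiation; Algebraic complexity

## 1 Introduction

Total Sobol' indices $S_i^{tot}$ [24, 12] are the usual criterion for deciding which inputs of a model can be fixed. With $N$ sample points and $d$ inputs, their standard estimator takes $N(d+1)$ model runs [13]. The factor $d$ can be avoided for first-order indices [6], but for total indices it remains the main obstacle in high dimension.

DGSM were developed to get around this obstacle. Sobol' and Kucherenko [25] showed that the mean squared partial derivative bounds $S_i^{tot}$ from above. Their bound has since been sharpened and extended to many input distributions [17, 20, 11]. Kucherenko and Song [16] added lower bounds, with the aim of locating $S_i^{tot}$ for much less than the standard cost. With adjoint differentiation their upper bounds cost $6N$ runs, while their lower bounds cost $N(2d+6)$. Roustant, Gamboa and Iooss [21] later derived better lower bounds from truncated chaos expansions. None of these inexpensive bounds is guaranteed to be close to $S_i^{tot}$.

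The saving for DGSM comes from transforming the *code* of the model [1, 7]. The cost comparison in [16] therefore raises a question: can some other transformation of the code do the same for total indices? Lower bounds on the number of function calls, such as those for Boolean influences in [19], cannot settle this, because a code transformation is not restricted to function calls. We know of no earlier lower bound for Sobol' indices that allows access to the code.

We answer the question negatively in real arithmetic, the setting of the Baur–Strassen theorem on cheap gradients. For sufficiently expensive models the standard estimator is optimal up to a constant, even when all DGSM are bounded and easy to estimate (Theorem 3). Almost the whole factor $d$ is already needed for crude screening of polynomial-size models (Theorem 4). Both results are unconditional. For finite-precision computers we obtain a weaker, conditional bound (Theorem 5).

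The proofs use the degree method [1, 2, 3]. Grigoriev and Karpinski [9] and Grigoriev [8] applied it to randomized algorithms by taking inputs infinitesimally close to the vertices of a hyperplane arrangement, and we borrow this idea. Their bounds concern exact decision problems. Approximation of piecewise polynomial functions is treated in [4]. The new tool needed here is Theorem 2, which converts a bound on arithmetic cost into a bound on statistical information.

Section 2 defines the indices and the cost model. Section 3 proves the lower bounds in real arithmetic, and Section 4 treats finite precision. Test cases follow in Section 5 and conclusions in Section 6.

## 2 Sobol' global sensitivity indices and DGSM

Let $\mathbf x$ be uniform on $H^d=[0,1]^d$, and let $f(\mathbf x)$ have variance $D>0$. Write $\mathbf x^{(i)}$ for $\mathbf x$ with $x_i$ replaced by an independent copy $x_i'$. The total index and the DGSM of input $i$ are

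$$S_i^{tot}=\frac{E\,(f(\mathbf x)-f(\mathbf x^{(i)}))^2}{2D},\qquad \nu_i=E\,(\partial_if)^2. \tag{1}$$

They satisfy $S_i^{tot}\le\nu_i/(\pi^2D)$ [25]. If $Ef=0$, then

$$1-S_i^{tot}=E[f(\mathbf x)f(\mathbf x^{(i)})]/D. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Computational costs

A *program* is an algebraic computation tree. It applies $+,-,\times,/$ and three-way sign tests to its real inputs, to earlier results and to arbitrary real constants. Its *cost* is the largest number of operations in a run. The floor function and transcendental functions are not primitive operations.

A *family of models of cost $M$* is one program of cost at most $M$ that computes $f(\mathbf x)$ from $\mathbf x$ and a vector of numerical *data*. The data range over a prescribed set. In our constructions the data and the code, written with ordinary conditional statements, have length $O(M)$.

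An *estimator of cost $T$* is a program of cost at most $T$, chosen at random independently of the data, which takes the data as input. It may be designed specially for the family. Thus random numbers and all analysis of the code are free, and only operations on numbers are charged. This covers Monte Carlo and quasi-Monte Carlo methods, algorithmic differentiation of any order, surrogate fitting, and reuse of intermediate results between runs.

An estimator has *error $\varepsilon$* if each of its $d$ outputs has root mean square error at most $\varepsilon$, for every model in the family.

### 2.2 Upper bounds on the cost

Call a model *$K$-regular* if it is continuously differentiable and

$$|f|\le1,\qquad D\ge1/K,\qquad E(\partial_if)^4\le K\quad(1\le i\le d).$$

The following statement is standard.

**Theorem 1.** *For a family of $K$-regular models of cost $M\ge d$ and $0<\varepsilon<1$, all bounds $\nu_i/(\pi^2D)$ can be estimated with error $\varepsilon$ at cost $O_K(M/\varepsilon^2)$. All $S_i^{tot}$ can be estimated with error $\varepsilon$ at cost $O_K(Md/\varepsilon^2)$.*

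*Proof.* At almost every point, reverse differentiation of the executed branch gives $\nabla f$ in $O(M)$ operations [1, 7]. The integrands in (1), and that of $D$, have variance $O_K(1)$. Average them over $O_K(\varepsilon^{-2})$ independent samples and use $\max(\hat D,1/K)$ in the denominators. ∎

## 3 Lower bounds in real arithmetic

### 3.1 What a short computation can learn

Fix integers $n,s\ge1$ and put $\Omega=\{0,\dots,2^s-1\}^n$. Our data are the pairs $(a,\eta)$ with

$$a=\omega+\eta t,\qquad \omega\in\Omega,\quad \|t\|_\infty\le2^s,\quad 0<\eta\le 2^{-s}/(4n). \tag{3}$$

The models will depend only on $t$. Any one sum $\sum_{k\in I}t_k$ can be computed in $O(|I|+s)$ operations: add the $a_k$, subtract the nearest integer, found by bisection, and divide by $\eta$. We show that $T$ operations reveal no more than about $T/s$ linear measurements of $t$.

Throughout, $t$ and $\xi$ are independent standard normal vectors in $\mathbb R^n$ whenever they are random.

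**Theorem 2.** *Consider a deterministic program of cost $T$ with input $(a,\eta)$ and a constant output at each leaf. Put*

$$r=(11T+n+4)/s.$$

*For each $\omega$ and almost every $t$, the output on $(\omega+\eta t,\eta)$ has the same value $\mathrm{out}_\omega(t)$ for all small $\eta>0$. For at least $15/16$ of all $\omega\in\Omega$ there is a measurable family of orthogonal projectors $\Pi(t)$, of rank at least $n-r$, such that*

$$t'=(I-\Pi(t))\,t+\Pi(t)\,\xi \tag{4}$$

*is standard normal and $\mathrm{out}_\omega(t')=\mathrm{out}_\omega(t)$ almost surely.*

Here we eliminate divisions by carrying numerators and denominators, and test a fraction by the sign of their product. This changes no valid run and defines the output on all inputs.

We need a lemma. The flatness of the fibres of a gradient map, with which its proof starts, is classical [10].

**Lemma 1.** *Let $Q\ne0$ be a real polynomial on $\mathbb R^n$, let $A$ be the Hessian of $\log|Q|$, and let $\Pi(t)$ be the orthogonal projector onto $\ker A(t)$. For almost every $t$, the polynomial $Q$ is a nonzero constant on $t+\ker A(t)$. The map that exchanges the $\Pi(t)$-components of $t$ and $\xi$ preserves the standard normal law on $\mathbb R^{2n}$.*

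*Proof.* Let $g=\nabla Q/Q$, so that $A$ is the Jacobian matrix of $g$. Let $O$ be the open set of full measure on which $Q\neq0$ and $A$ has maximal rank.

Near $t\in O$, the constant rank theorem shows that $g$ maps onto a manifold, with fibres tangent to $\ker A$. Along a fibre, $\operatorname{im}A$ is the tangent space of this manifold at a fixed point. Since $A$ is symmetric, $\ker A=(\operatorname{im}A)^\perp$ is also constant along the fibre. So the fibre is an open piece of $t+\ker A(t)$.

For $v\in\ker A(t)$, the polynomial $\sigma\mapsto Q(t+\sigma v)$ therefore has constant logarithmic derivative, and hence is constant. It follows that the polynomials $Q$ and $\nabla Q=Qg$ are constant on all of $t+\ker A(t)$ and on its complexification. By comparing dimensions, $\Pi$ is constant on the part of this affine space that lies in $O$.

Fix $e\in\mathbb R^n$ and put $v(t)=\Pi(t)e$, with Jacobian matrix $\nabla v$. We have $g(t+\sigma v(t))=g(t)$ for $t\in O$ and all complex $\sigma$. Differentiating in $t$ gives

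$$A(t+\sigma v)\,(I+\sigma\nabla v)=A(t).$$

If $(I+\sigma\nabla v)w=0$, then $A(t)w=0$. Since $v$ is constant along fibres, $(\nabla v)w=0$, and so $w=0$. Thus the polynomial $\det(I+\sigma\nabla v)$ has no complex root and equals $1$ identically.

Consequently $t\mapsto t+\Pi(t)e$ has Jacobian determinant $1$ and sends almost every point into $O$. At such points it is inverted by $t\mapsto t-\Pi(t)e$. Hence it preserves Lebesgue measure.

In the coordinates $(t,e)$ with $e=\xi-t$, the exchange is this map followed by the reflection $e\mapsto(I-2\Pi)e$. So it preserves Lebesgue measure on $\mathbb R^{2n}$. It also preserves $|t|^2+|\xi|^2$. ∎

*Proof of Theorem 2.* For a nonzero polynomial $P(a,\eta)$ write

$$P(\omega+\eta t,\eta)=\eta^{k}\tilde P(t,\eta),\qquad P^\omega(t):=\tilde P(t,0)\not\equiv0,$$

where $\tilde P$ is a polynomial. If $P^\omega(t)\ne0$, then $P$ has the sign of $P^\omega(t)$ for small $\eta>0$. The tree has finitely many tests, so the limiting leaf exists for almost every $t$.

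Fix a leaf, and let $P$ be the product of the test polynomials on its path that are not identically zero. It can be computed with at most $3T$ multiplications. By the Baur–Strassen theorem [1], $P$ and $\nabla P$ can be computed together with at most $9T$ multiplications, apart from linear operations. Let $A^\omega$ be the Hessian of $\log|P^\omega|$.

We claim that, for each nonempty $J\subseteq\{1,\dots,n\}$,

$$\#\{\omega\in\Omega:\det A^\omega_{JJ}\not\equiv0\}\le 2^{9T-s|J|}\,|\Omega|. \tag{5}$$

Fix the coordinates of $\omega$ outside $J$, and let $W$ be the set of $\omega_J$ for which the minor is not identically zero. For each of them consider the rational map

$$t\mapsto\big(t_{J^c},\ \nabla_JP^\omega(t)/P^\omega(t)\big)$$

on the subset of $\mathbb C^n$ where $P^\omega$ and the minor do not vanish. Its Jacobian is nonsingular, so its image contains a nonempty Zariski open set. Since $W$ is finite, these images have a common point $(u,y)$.

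Set $a_{J^c}=\omega_{J^c}+\eta u$ and consider the following equations in $a_J\in\mathbb C^J$:

$$\eta\,\partial_jP(a,\eta)=y_jP(a,\eta),\qquad j\in J. \tag{6}$$

After the substitution $a_J=\omega_J+\eta t_J$ they read $\partial_{t_j}\tilde P=y_j\tilde P$. At $\eta=0$ this system has a solution with nonsingular Jacobian $P^\omega A^\omega_{JJ}$. By the implicit function theorem, for small $\eta>0$ the system (6) has an isolated solution close to each $\omega_J\in W$. These solutions are distinct.

Now introduce one new unknown for each multiplication in the computation of $(P,\nabla P)$. This turns (6) into a system of at most $9T$ quadratic equations and $|J|$ linear ones. By Bézout's inequality [3], it has at most $2^{9T}$ isolated solutions. So $|W|\le2^{9T}$, which proves (5).

A symmetric matrix of rank $k$ has a nonzero principal minor of order $k$. There are at most $3^T$ leaves and $2^n$ sets $J$. Hence the fraction of $\omega$ for which some leaf has $\operatorname{rank}A^\omega>r$ is at most $2^{11T+n-sr}=1/16$.

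Take any other $\omega$. On the set of $t$ leading to a given leaf, define $\Pi(t)$ by Lemma 1 with $Q=P^\omega$. No factor of $Q$ vanishes on $t+\ker A^\omega(t)$, so all tests keep their signs there. The exchange map therefore preserves this set and the normal measure on it. Summing over the leaves proves the theorem. ∎

We also record an inequality. Let $\Pi$ be an orthogonal projector and $\Delta$ a real diagonal matrix with entries $\Delta_k$. Then

$$\|\Pi\Delta\Pi\|_F^2=\sum_{k,l}\Delta_k\Delta_l\Pi_{kl}^2\ \ge\ \sum_k\Delta_k^2\,\Pi_{kk}(2\Pi_{kk}-1). \tag{7}$$

This follows from $\Delta_k\Delta_l\ge-(\Delta_k^2+\Delta_l^2)/2$ and $\sum_{l\ne k}\Pi_{kl}^2=\Pi_{kk}-\Pi_{kk}^2$.

### 3.2 The lower bound for estimation

**Theorem 3.** *There are absolute constants $K,C,c>0$ with the following property. If $2^{-d/32}\le\varepsilon\le c$ and $M\ge C2^d$, there is a family of $K$-regular models on $H^d$ of cost $M$ for which every estimator of $S_1^{tot},\dots,S_d^{tot}$ with error $\varepsilon$ has cost at least*

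$$c\,Md/\varepsilon^2 .$$

One run of our model extracts a single sum of coordinates of $t$, while its total indices depend on about $d/\varepsilon^2$ separate coordinates. The sum must change with $\mathbf x$ without creating large derivatives. We first build the functions that allow this.

Define a smooth step by $\kappa(u)=0$ for $u\le0$, $\kappa(u)=1$ for $u\ge1$, and

$$\kappa(u)=\frac{u^8}{u^8+(1-u)^8},\qquad 0<u<1 .$$

Since $\kappa'=8\kappa(1-\kappa)/(u(1-u))$, we have

$$|\kappa'|^8\le C\,(\kappa(1-\kappa))^7. \tag{8}$$

Let $\|u\|$ be the distance from $u$ to $\mathbb Z$, and put

$$\Lambda(u)=2\kappa(2\|u\|)-1,\qquad R(v)=\frac{\int_0^1\Lambda(u)\Lambda(u+v)\,du}{\int_0^1\Lambda^2(u)\,du}.$$

The wave $\Lambda$ is continuously differentiable, with period $1$, mean $0$, $|\Lambda|\le1$ and $\int_0^1\Lambda^2\ge1/3$. By bisection it can be evaluated in $O(s)$ operations for arguments of size $2^{O(s)}$. Its autocorrelation is twice continuously differentiable and has the form $R(v)=\sum_{k\ge1}R_k\cos2\pi kv$, with $R_k\ge0$ and $\sum R_k=1$.

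Let $\delta=1/200$ and $\psi(x)=\kappa(|x-\frac12|/\delta-1)$. For $\mathbf x\in H^{2p}$, sets $U\subseteq\{1,\dots,2p\}$ and positive constants $\lambda_U$, put

$$w_U=\prod_{j\in U}\psi(x_j)\prod_{j\notin U}(1-\psi(x_j)),\qquad \theta_U=\frac{\lambda_Uw_U^2}{\sum_V\lambda_Vw_V^2},\qquad \rho_U=\kappa(6\theta_U-3).$$

Note that $\sum_Uw_U=1$. At most one $\rho_U$ is nonzero at any point, and $\rho_U=0$ if $|x_j-\frac12|\le\delta$ for some $j\in U$.

Fix an integer $1\le b\le p/2$. Call $U$ *admissible* if it contains at least $b$ indices greater than $p$, and let $\chi$ be the sum of $\rho_U$ over admissible $U$. The random construction below is related to the rounding scheme of Kindler, O'Donnell, Rao and Wigderson [15].

**Lemma 2.** *The $\lambda_U$ can be chosen so that $\int\chi^2\ge1/6$ and $\int\max_U|\partial_i\rho_U|^4\le C$ for all $i$, with $C$ absolute.*

*Proof.* Take $\lambda_U=Z_U^{-2}$ with independent standard normal $Z_U$. This is the stable law of index $1/2$: for weights $w_V\ge0$, the sum $\sum w_V^2Z_V^{-2}$ is distributed as $(\sum w_V)^2Z^{-2}$. Hence, at a fixed $\mathbf x$, the sum of $\theta_U$ over a collection of sets of total weight $w$ is distributed as

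$$\frac{w^2}{w^2+(1-w)^2X^2},\qquad X\text{ standard Cauchy}.$$

This variable has mean $w$. It is at least $2/3$ with probability at least $\frac2\pi\arctan(w/\sqrt2)\ge0.39\,w$.

Under the probabilities $\int w_U\,d\mathbf x$, each index is missing from $U$ with probability at most $4\delta$. By Markov's inequality, inadmissible sets have total probability at most $8\delta$. Therefore $E\int\chi^2\ge0.39\cdot0.96>1/3$. Since $\chi\le1$, the event $\int\chi^2\ge1/6$ has probability at least $1/5$.

Put $q_i=\sum_{U\ni i}\theta_U$ and abbreviate $\psi=\psi(x_i)$. Where $0<\psi<1$,

$$\partial_i\theta_U=2\theta_U(\mathbf 1_{i\in U}-q_i)\frac{\psi'}{\psi(1-\psi)},$$

and elsewhere $\partial_i\theta_U=0$. Thus $\max_U|\partial_i\rho_U|\le CY_i$, where

$$Y_i=\frac{q_i(1-q_i)|\psi'|}{\psi(1-\psi)},$$

and $Y_i=0$ if $\psi\in\{0,1\}$. Since $Eq_i=\psi$, we have $E(q_i(1-q_i))^8\le\min(\psi,1-\psi)\le2\psi(1-\psi)$. By (8), $EY_i(\mathbf x)^8\le C$ for every $\mathbf x$.

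If $\psi(x_j)=0$ and $\psi(\tilde x_j)=1$ for some $j$, then $Y_i(\mathbf x)$ and $Y_i(\tilde{\mathbf x})$ involve disjoint sets of $\lambda_U$ and are independent. The remaining pairs $(\mathbf x,\tilde{\mathbf x})$ have measure at most $(1-\delta)^{2p}$. So $\operatorname{Var}\int Y_i^4\le C(1-\delta)^{2p}$, and

$$E\max_i\int Y_i^4\le C+\big(2pC(1-\delta)^{2p}\big)^{1/2}\le C'.$$

The maximum exceeds $10C'$ with probability at most $1/10$. Hence both conclusions hold for some choice of the $\lambda_U$. ∎

*Proof of Theorem 3.* **The models.** Let $p=\lfloor d/4\rfloor$, $L=2^b$ and $n=pL$, where $b$ is chosen below. Index the coordinates of $t$ as $t_{jh}$, with $j\le p$ and $h\in\{0,1\}^b$. The inputs are $\mathbf x,\mathbf y\in H^{2p}$, together with at most three unused ones.

Put $e_j=\mathbf 1_{x_j>1/2}$. For admissible $U$, let $h(U)$ be the string of bits $e_j$ at the first $b$ indices of $U$ that exceed $p$. Define

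$$f(\mathbf x,\mathbf y)=\sum_{U\text{ admissible}}\rho_U(\mathbf x)\,\Lambda\Big(\sum_{j\in U}y_j+\sum_{j\in U,\ j\le p}e_j\,t_{j,h(U)}\Big). \tag{9}$$

Each $\rho_U$ vanishes near the jumps of the bits used in its term, so $f$ is continuously differentiable. Also $|f|\le1$, $Ef=0$ and $D=\int\Lambda^2\int\chi^2\ge1/18$. By Lemma 2, $f$ is $K$-regular with $K$ absolute.

A run computes the weights, finds the active $U$, extracts one sum from the data (3), and evaluates $\Lambda$. This costs $O(p4^p+s)$. We can therefore take $s=\lfloor c_0M\rfloor\ge2^d$, with $c_0$ absolute.

**The indices.** For distinct nonempty $U,V$, the sums $\sum_Uy_j$ and $\sum_Vy_j$ are independent and uniform modulo $1$. So the cross terms in (2) vanish. The $\rho_U$ depend only on the numbers $|x_j-\frac12|$, of which the bits $e_j$ are independent. For $i\le p$ this gives

$$S_i^{tot}(t)=\alpha_i-\frac{\beta_i}{L}\sum_hR(t_{ih}),\qquad 
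\beta_i=\frac{E\sum_{U\ni i}\rho_U(\mathbf x)\rho_U(\mathbf x^{(i)})}{2\int\chi^2}, \tag{10}$$

where $U$ is admissible and $\alpha_i$ does not depend on $t$. With probability at least $1-8\delta$ we have $\psi(x_i)=\psi(x_i')=1$, and then the sum in the numerator equals $\chi(\mathbf x)^2$. Hence $\beta_i\ge1/4$.

**Reduction to Theorem 2.** Take an estimator with error $\varepsilon$ and cost $T$. Clip its estimates for $x_1,\dots,x_p$ to $[0,1]$ and round them to precision $\varepsilon$ by bisection. The error is now at most $2\varepsilon$, the outputs are constant at the leaves, and the cost is $T'=T+O(p\log(1/\varepsilon))$.

Draw $\omega$ uniformly and $t$ normally. The event $\|t\|_\infty>2^s$ has probability at most $n4^{-s}\le\varepsilon^2$. So the mean of the summed squared errors is at most $5p\varepsilon^2$ for all small $\eta$, and also in the limit $\eta\to0$, by bounded convergence.

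We can thus fix the random choice of program, and then an $\omega$ to which Theorem 2 applies, so that this mean is at most $6p\varepsilon^2$. The vector $t'$ is normal, and the output at $t'$ is determined by $t$. Therefore

$$6p\varepsilon^2\ \ge\ E\sum_{i\le p}\operatorname{Var}\big(S_i^{tot}(t')\mid t\big). \tag{11}$$

**The remaining variance.** Given $t$, write $t'=\mu+\Pi\xi$. Bessel's inequality for the Hermite polynomials of degree two states that $\operatorname{Var}G(\xi)\ge\frac12\|E\nabla^2G(\xi)\|_F^2$. For $G=\sum_hR(t'_{ih})$ the expected Hessian is $\Pi\Delta\Pi$, where $\Delta$ is diagonal with entries $E[R''(t'_{ih})\mid t]$ in block $i$ and zeros elsewhere. By (7) and (10),

$$\sum_{i\le p}\operatorname{Var}\big(S_i^{tot}(t')\mid t\big)\ge\frac1{32L^2}\sum_{k=1}^n\phi(\mu_k,\Pi_{kk}),$$

where, for $Z$ standard normal,

$$\phi(u,q)=q(2q-1)\big(ER''(u+\sqrt qZ)\big)^2 .$$

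The function $\phi$ is bounded and continuous on $\mathbb R\times[0,1]$. It is positive at $(0,1)$, since $ER''(Z)=-\sum R_k(2\pi k)^2e^{-2\pi^2k^2}<0$. Hence

$$\phi(u,q)\ge c_1-C_1(u^2+1-q)$$

for absolute constants $0<c_1\le1$ and $C_1$.

Let $r=(11T'+n+4)/s$. Then $\sum_k(1-\Pi_{kk})\le r$. Since $E|t'|^2=n$, also $E|\mu|^2=n-E\operatorname{tr}\Pi\le r$. So (11) yields

$$192\,pL^2\varepsilon^2\ge c_1n-2C_1r .$$

Let $L$ be the largest power of two not exceeding $c_1/(384\varepsilon^2)$. The assumptions on $\varepsilon$ ensure $1\le b\le p/2$. The left side is then at most $c_1n/2$, so $r\ge c_1n/(4C_1)$. As $T'=T+O(n)$ and $s$ is large, we conclude that $T\ge c\,ns\ge c'Md/\varepsilon^2$. ∎

### 3.3 The lower bound for screening

Fix $0<\tau<0.1$. By *$\tau$-screening* we mean labelling each input as negligible or important, subject to two requirements:

- an input with $S_i^{tot}\le\tau$ is labelled negligible with probability at least $2/3$;
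- an input with $S_i^{tot}\ge0.4$ is labelled important with probability at least $2/3$.

We consider continuously differentiable models with

$$|f|\le1,\qquad D\ge1/4,\qquad |\partial_if|\le(\log d)^3\quad\text{everywhere, for all }i. \tag{12}$$

For these, all DGSM can be estimated with error $\varepsilon$ at cost $M\varepsilon^{-2}(\log d)^{O(1)}$.

**Theorem 4.** *Fix $0<\tau<0.1$ and an integer $m\ge2$. There are $c,C>0$ such that, for $d\ge C$ and $M\ge Cd^m$, there is a family of models of cost $M$ satisfying (12) for which $\tau$-screening costs at least*

$$c\,M\,d^{\,m/(m+1)} .$$

Lower and upper bounds on $S_i^{tot}$ whose ratio is at most a fixed constant solve $\tau$-screening for small $\tau$. So every method that guarantees such bounds on the class (12) is subject to Theorem 4.

We use a second construction, which also serves in Section 4. From now on $\delta=\tau/14$. Let $b_1,\dots,b_p\in\{0,1\}^k$. For $v\in\mathbb Z^k$, let $G_v(\mathbf y)=\Lambda(\langle o_v,\mathbf y\rangle+\vartheta_v)$, where $o_v$ is a nonzero $0/1$ vector and $\vartheta_v$ is real. For $\mathbf x\in H^p$ and $\mathbf u\in H^k$, put

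$$\mathbf z=2\mathbf u+\sum_{i=1}^p\kappa\Big(\frac{x_i-1/2}{\delta}+\frac12\Big)b_i,\qquad 
\chi(\mathbf z)=\prod_{j=1}^k\kappa\Big(\frac{4k\|z_j\|}\delta-1\Big),$$

$$f(\mathbf x,\mathbf u,\mathbf y)=\chi(\mathbf z)\,G_{\lfloor\mathbf z\rfloor}(\mathbf y). \tag{13}$$

Let $\mathbf z^0$ be $\mathbf z$ without the $i$-th term of the sum, and let $v=\lfloor\mathbf z^0\rfloor$. Define $\Gamma_i=E\operatorname{corr}(G_v,G_{v+b_i})$, with the correlation taken over $\mathbf y$.

**Lemma 3.** *The model (13) is continuously differentiable, with $|f|\le1$, $D\ge1/4$ and partial derivatives $O(k^2/\delta^2)$. The total index of $x_i$ satisfies*

$$|S_i^{tot}-(1-\Gamma_i)/2|\le\tau/2.$$

*Proof.* The factor $\chi$ vanishes near the jumps of $\lfloor\mathbf z\rfloor$, and the derivative bound follows from the chain rule. Both $\mathbf z$ and $\mathbf z^0$ are uniform modulo $2$, so $\chi=1$ at each of them with probability at least $1-\delta$. This gives $D=E\chi^2\int\Lambda^2\ge1/4$.

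By (2),

$$(1-S_i^{tot})\,E\chi^2=E\big[\chi(\mathbf z)\chi(\mathbf z')\operatorname{corr}(G_{\lfloor\mathbf z\rfloor},G_{\lfloor\mathbf z'\rfloor})\big],$$

where $\mathbf z'$ corresponds to $\mathbf x^{(i)}$. Outside an event of probability $3\delta$, we have $\chi(\mathbf z^0)=1$, and both $x_i$ and $x_i'$ are at distance at least $\delta/2$ from $1/2$. The integrand is then $1$ if they lie on the same side of $1/2$, and $\operatorname{corr}(G_v,G_{v+b_i})$ otherwise. So the right side is within $6\delta$ of $(1+\Gamma_i)/2$. The left side is within $\delta$ of $1-S_i^{tot}$, and $7\delta=\tau/2$. ∎

*Proof of Theorem 4.* We hide an approximate period in a table, as in Simon's problem [23]. All $o(1)$ terms refer to $d\to\infty$ and are uniform.

**The models.** Let $k=m\lceil\log_2d\rceil$, $p=d-k-1$ and $n=2^k\le(2d)^m$. Choose $b_1,\dots,b_p\in\{0,1\}^k$ so that any $2m$ of them are linearly independent modulo $2$. The columns of a BCH parity-check matrix have this property.

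Index $t$ by $\mathbb F_2^k$, put $F=2^s$, and use (13) with a scalar $y$ and

$$G_v(y)=\Lambda\big(y+F\,t_{v\bmod2}^2\big).$$

For large $d$, Lemma 3 gives (12). A run extracts one coordinate of $t$ and costs $O(s+d\log d)$, so we can take $s=\lfloor c_0M\rfloor\ge n$.

The vector $b_i$ splits $\mathbb F_2^k$ into $n/2$ pairs $\{v,v+b_i\}$. The number $\Gamma_i$ is the average of $R(Ft_v^2-Ft_{v+b_i}^2)$ over these pairs.

**Two distributions of the data.** Choose a Fejér kernel

$$\Phi(u)=\sum_{|h|<N}(1-|h|/N)e^{2\pi\mathrm ihu}\ge0,$$

with $N=N(\tau)$ so large that $\int_0^1\Phi R\ge1-\tau/2$. Let $P_0$ be the standard normal law of $t$. Let $P_i$ have density with respect to $P_0$ proportional to

$$L_i(t)=\prod_{\{v,v+b_i\}}\Phi\big(Ft_v^2-Ft_{v+b_i}^2\big).$$

Under either law the pairs are independent. As $F\to\infty$, the law of $Ft_v^2-Ft_{v+b_i}^2$ modulo $1$ tends to the uniform law under $P_0$, and to the law with density $\Phi$ under $P_i$.

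By Chebyshev's inequality and Lemma 3, with probability $1-o(1)$ we have $S_i^{tot}\ge0.4$ under $P_0$ and $S_i^{tot}\le\tau$ under $P_i$. Under both laws $\|t\|_\infty\le2^s$ with probability $1-o(1)$, because each pair has bounded density with respect to the normal law.

**Few measurements do not separate them.** Let $\Pi$ be an orthogonal projector of rank at least $n-r$. The set $B=\{v:\Pi_{vv}<3/4\}$ has at most $4r$ elements. Call $i$ *covered* if some pair $\{v,v+b_i\}$ lies in $B$.

Choose one such pair for each covered $i$. These pairs form a graph on $B$ with no cycle of length at most $2m$, since a cycle gives a linear dependence among the $b_i$. By the Moore bound, such a graph has at most $2|B|^{1+1/m}$ edges. So at most $2(4r)^{1+1/m}$ indices are covered.

We claim that, for uncovered $i$ and every $\mu\in\mathbb R^n$,

$$E\,L_i(\mu+\Pi\xi)=1+o(1). \tag{14}$$

Expand the product defining $L_i$. Its constant term is $1$. Every other term has the form $\exp(2\pi\mathrm iF\,t^{\mathsf T}\Delta t)$, with a coefficient in $[0,1]$. Here $\Delta$ is diagonal, with entries $h$ and $-h$ on each pair, for an integer $|h|<N$ depending on the pair.

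Suppose $h\ne0$ on exactly $j$ pairs. The function $q(2q-1)$ is at least $-1/8$ everywhere and at least $3/8$ for $q\ge3/4$. So (7) gives $\sum\zeta^2\ge j/4$, where $\zeta$ runs over the eigenvalues of $\Pi\Delta\Pi$. Also $|\zeta|\le N$.

For real $\alpha,\beta$ we have $|Ee^{\mathrm i(\alpha Z^2+\beta Z)}|\le(1+4\alpha^2)^{-1/4}$. After diagonalizing $\Pi\Delta\Pi$, the expectation of our term therefore has modulus at most

$$\prod_\zeta(1+F^2\zeta^2)^{-1/4}\le\prod_\zeta F^{-\zeta^2/(2N^2)}\le F^{-j/(8N^2)} .$$

The first step uses Bernoulli's inequality $1+F^2\zeta^2\ge(1+F^2N^2)^{\zeta^2/N^2}$. All nonconstant terms together contribute at most $(1+2NF^{-1/(8N^2)})^{n/2}-1$. This is $o(1)$ because $F\ge2^n$, which proves (14). Taking $\Pi=I$ and $\mu=0$ shows that the normalizing constant of $P_i$ is $1+o(1)$.

**Conclusion.** Take a screening program of cost $T$, and let $r=(11T+n+4)/s$. Let $I_i$ indicate that its limiting output labels $x_i$ important. Averaged over the random choice of program and over $\omega$, the mean of $I_i$ is at least $2/3-o(1)$ under $P_0$ and at most $1/3+o(1)$ under $P_i$.

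For a fixed program and an $\omega$ to which Theorem 2 applies, (14) gives

$$E_0[I_i(t)L_i(t)]=E_0[I_i(t)L_i(t')]\ge(1-o(1))\,P_0(I_i=1,\ i\text{ uncovered}).$$

Averaging over programs, $\omega$ and $i\le p$, we obtain

$$\frac13+o(1)\ge\frac23-\frac1{16}-\frac{2(4r)^{1+1/m}}p .$$

Hence $r\ge c\,d^{m/(m+1)}$. Since $r\le11T/s+2$, the theorem follows. ∎

## 4 Lower bounds in finite precision

The data (3) have a number of significant digits at least proportional to $M$, so Section 3 depends on exact arithmetic. We now consider *ordinary code*: integer instructions on words of $O(\log d)$ bits, arrays, and arithmetic on the inputs with short rational constants. The screening algorithm is a randomized word-RAM algorithm that receives the text of this code. For the models below, $O(\log d)$ bits of working precision suffice.

**Theorem 5.** *Let $0<\gamma\le1/2$ and $0<\tau<0.1$. Suppose that $\tau$-screening can be done in time $O(Md^{1/2-\gamma})$ for all models that satisfy (12) and are given by ordinary code of length and running time at most $M$, where $M\ge d$. Consider any family of groups of known prime order $q$, with unique $O(\log q)$-bit encodings and a group operation computable in time $(\log q)^{O(1)}$. Then discrete logarithms in these groups can be computed, with probability at least $2/3$, in time $O(q^{1/2-\gamma/5})$.*

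Generic algorithms need time of order $q^{1/2}$ [22]. Key sizes in elliptic curve cryptography rest on the conjecture that no classical algorithm improves this exponent for suitable curves. Under that conjecture the supposed screening algorithm does not exist. The proof uses Pollard's kangaroo walks [18] to make nearby group elements agree, as is done in distributed discrete logarithm protocols [5].

*Proof.* Let $\mathsf h=\mathsf g^e$, where $\mathsf g$ is a generator and $0\le e<q$ is unknown. Choose a power of two $p\in[q^{1/3},2q^{1/3})$ and put $W=\lceil q/p\rceil$, so that $p^2/8<W\le p^2$. For $0\le i<p$, let $\mathsf h_i=\mathsf h\mathsf g^{-iW}$. For $i^*=\lfloor e/W\rfloor$, the logarithm of $\mathsf h_{i^*}$ lies in $[0,W)$.

Let $b_i$ consist of a $1$ followed by the binary digits of $i$. Then

$$\varphi(v)=\mathsf h^{v_0}\,\mathsf g^{-W\sum_{j\ge1}2^{j-1}v_j}$$

is a homomorphism from $\mathbb Z^k$ to the group, with $k=1+\log_2p$ and $\varphi(b_i)=\mathsf h_i$.

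**The walks.** Fix a negative power of two $\alpha\le\tau/50$. Give each group element a step, uniform in $\{1,\dots,p\}$, and independently mark it with probability $\alpha/p$. Starting from $\mathsf z$, repeatedly multiply the current element by $\mathsf g$ raised to its step. Let $\mathrm{end}(\mathsf z)$ be the first marked element reached, or the element reached after $J=p/\alpha^2$ steps if there is none by then.

Assume first that the labels are fully independent. Follow the exponents of the walks from $\mathsf z$ and $\mathsf z\mathsf h_{i^*}$ on the integer line, without stopping, and always advance the trailing walk. Until the walks meet, each step uses a fresh label.

By Wald's identity, the gap becomes at most $p$ after at most $2p$ steps on average. It then stays at most $p$, and each step closes it with probability $1/p$. So the walks meet after at most $3p$ steps on average, and a mark occurs before they meet with probability at most $3\alpha$. Each walk sees no mark in $J$ steps with probability at most $e^{-1/\alpha}\le\alpha$. The stopped walks span at most $W+Jp<q$ exponents for large $q$, so reduction modulo $q$ has no effect. Hence

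$$P\big(\mathrm{end}(\mathsf z)\ne\mathrm{end}(\mathsf z\mathsf h_{i^*})\big)\le5\alpha. \tag{15}$$

This event is decided by reading at most $2J+2$ labels. So (15) still holds if the labels are read from the values of a random polynomial of degree at most $2J+1$ over a binary field of size $q^{O(1)}$ containing the encodings. By Kedlaya and Umans [14, Theorem 5.1], such a polynomial can be preprocessed in time $p^{1+\gamma/4}(\log q)^{O(1)}$ into a table from which each value is obtained in time $(\log q)^{O(1)}$.

**The model.** Use (13) with $\vartheta_v=0$ and with $o_v$ equal to the encoding of $\mathrm{end}(\varphi(v))$ followed by a $1$. This model has $d=p+O(\log p)$ inputs and satisfies (12) for large $q$. Its construction time, length and running time are at most $M=p^{1+\gamma/4}(\log q)^{O(1)}$.

Waves with different vectors $o_v$ are uncorrelated. So $\Gamma_i$ is the probability, over $v$, that $\mathrm{end}(\varphi(v))=\mathrm{end}(\varphi(v)\mathsf h_i)$. By (15), Markov's inequality and Lemma 3, we have $S_{i^*}^{tot}\le\tau$ with probability at least $0.9$ over the labels.

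If $e-iW$ is at distance more than $Jp$ from $q\mathbb Z$, the two walks cannot end at the same element. Then $\Gamma_i=0$ and $S_i^{tot}\ge0.4$. This holds for all but $O(\alpha^{-2})$ indices $i$.

Run the screening algorithm $O(\log d)$ times and take majority votes. With overall probability at least $2/3$, the inputs $x_i$ labelled negligible form a list of bounded length that contains $i^*$. For each listed $i$, search for the logarithm of $\mathsf h_i$ in $[0,W)$ by the baby-step giant-step method, which takes time $p(\log q)^{O(1)}$. This finds $e$. The total time is $p^{3/2-3\gamma/4}(\log q)^{O(1)}=O(q^{1/2-\gamma/5})$. ∎

## 5 Test cases

Our lower bounds concern the worst case. The first two examples, both used in [16], show that access to the code can remove the factor $d$ for particular models.

**Example 1.** For the g-function $f=\prod_i(|4x_i-2|+a_i)/(1+a_i)$, store all prefix and suffix products. All $d$ values $f(\mathbf x^{(i)})$ then cost $O(d)$ operations together, the same order as one run.

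**Example 2.** The Hartmann function is a sum of four exponentials of additive functions. Replacing one input changes one term in each exponent. If the exponential counts as one operation, all $f(\mathbf x^{(i)})$ again cost a bounded number of runs.

**Example 3.** Removing the smoothing from (9) gives the discontinuous model

$$f=\Lambda\Big(y+\sum_{j=1}^{d-2}\mathbf 1_{x_j>1/2}\;t_{j,\lfloor Lx_0\rfloor}\Big),\qquad S_j^{tot}=\frac12-\frac1{2L}\sum_{h=0}^{L-1}R(t_{jh}).$$

As in Example 2, the inner sum is easy to update. Here, however, the expensive step comes after the summation. The indices have the form (10), so the rest of the proof of Theorem 3 applies unchanged. It gives the lower bound $cMd/\varepsilon^2$ for all $d\ge3$, all $\varepsilon\le c$ and all $M\ge Cd/\varepsilon^2$. Thus the restrictions $M\ge C2^d$ and $\varepsilon\ge2^{-d/32}$ in Theorem 3 serve only to keep the derivative moments bounded.

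## 6 Conclusions

In real arithmetic, the cost advantage of DGSM over total Sobol' indices cannot be removed by any transformation of the code. In the range of Theorem 3, the standard estimator is optimal up to a constant in $M$, $d$ and $\varepsilon$ jointly, and DGSM are cheaper by a factor of order $d$.

By Theorem 4, bounds computed at adjoint cost cannot always locate the total indices within a constant factor, even for bounded models with polylogarithmic derivatives. A guarantee of that kind must use further structure of the model.

Two questions remain open. The first is whether the sharp bound of Theorem 3 holds for $K$-regular models of polynomial size. The second is whether the exponent $1/2$ in finite precision can be raised to $1$ under a standard assumption.
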